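\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\title{Subspace Methods That Sketch the Shift Distance\\
  in a Polylogarithmic Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\maketitle

\begin{abstract}
  We study two parties who each compress a string of length $n$, using
  shared random bits, so that a decoder can estimate the Hamming
  distance between the strings under every cyclic shift.  Earlier
  sketches with relative error $\epsilon$ use about $\sqrt n$ bits.
  We reduce this to $O(\epsilon^{-2}\log^7 n)$ bits, which is optimal
  up to the logarithmic factors.  We treat the mismatches as corrupt
  features and let an ensemble of cyclically shifted feature subsets
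  elect a rough alignment.  A small sample of Fourier coefficients then
  corrects that alignment to every other relevant shift.  We also prove
  that separating shift distance below $n/c$ from shift distance above
  $n/10$ takes $\Omega(\log n/c)-O(1)$ bits, and that constant size
  sketches for this task exist exactly when $c=\Omega(\log n)$.  This
  answers a question from a 2011 list of open problems on data streams.
\end{abstract}

\section{Introduction} \label{Introduction}

This paper is about comparing two instances that differ by an unknown
cyclic shift as well as by an unknown set of corrupt features.  The
smallest Hamming distance over all shifts is called the shift distance.
Each instance must be compressed to a short sketch without access to the
other, and the distance must be estimated from the two sketches.  This
is one of the simplest sketching problems in which the inputs are not
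aligned.

Without the shift, relative error $\epsilon$ costs
$\tilde\Theta(\epsilon^{-2})$ bits~\cite{AMS99,Woo04}, where the tilde
hides powers of $\log n$.  With the shift, there has been an exponential
gap.  Crouch and McGregor~\cite{CM11} gave sketches of size
$\tilde O(\epsilon^{-2}\sqrt n)$.  The best bound we know of is
$\tilde O(\min\{\epsilon^{-2}\sqrt l,\ \epsilon^{-1.5}\sqrt n\})$ for
distances up to $l$, due to Golan, Kociumaka, Kopelowitz, Porat and
Uzna\'nski~\cite{GKKPU20}.  Our main result removes the square roots.
A sketch of $O(\epsilon^{-2}\log^7 n)$ bits is enough to estimate the
distance at all $n$ shifts, with no limit on the distance.  The same
holds for cyclic translations of images and for the $\ell_1$ and
$\ell_2$ distances.

The starting point is the modulus subspace method of Mesterharm,
Izmailov, Alexander and Tsang~\cite{MIAT19}, which was designed to
protect classifiers from an adversary.  They form an ensemble from the
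$n$ cyclic shifts of one set of $k$ features.  Since $l$ corrupt
features reach at most a $kl/n$ fraction of the voters, half of the
voters are untouched when $k\le n/(2l)$.  We use a second property of
this ensemble, which is that shifting the instance only permutes the
voters.  Two parties whose instances are close under some shift
therefore see many of the same votes, and they can use one of these
votes to agree on an alignment without communicating.

The alignment they agree on can be worse than the best one by a factor
of order $\log n$.  However, it differs from every good alignment by a
shift that is an approximate period of both instances.  We show that all
approximate periods of an instance are controlled by one weighting of
its Fourier coefficients, and that this weighting has small total mass.
Sampling coefficients according to these weights estimates how much the
distance changes between the two alignments.  This correction is the
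main new step.

One can also ask whether the dependence on $n$ can be removed entirely.
Question~13 in the list of Indyk, McGregor, Newman and
Onak~\cite{IMNO11} asks whether, for some constant $c$, a sketch of
constant size can separate shift distance below $n/c$ from shift
distance above $n/10$.  Such sketches were known for $c$ of order
$\log^2n$~\cite{AIK08}.  Embeddings into $\ell_1$ were known to need
distortion $\Omega(\log n)$~\cite{KN06}, but that does not rule out
other sketches.  We prove that the answer is no, even if the parties may
interact, and that the threshold for constant size is
$c=\Theta(\log n)$.

Several parts of our argument have close relatives.  The embedding of
Andoni, Indyk and Krauthgamer~\cite{AIK08} compares the sets of all
shifts of two strings by sampling coordinates.  Our election can be read
as a single scale version of it, combined with the min-hash of
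Broder~\cite{Bro97}.  Golan et al.~\cite{GKKPU20} also apply ordinary
sketches at positions chosen from the content of a string, and they
treat nearly periodic strings separately.  Sampling with shared
thresholds is an established way to estimate inner
products~\cite{DFMSZ24}.  Spanning a set by a subset with distinct
subset sums is standard in additive combinatorics~\cite{TV06}, and a
related count is used to sparsify Cayley graphs~\cite{BKLM25}.  Our
lower bound follows the Fourier method used for quotient metrics
in~\cite{KN06} and for communication in~\cite{AK10,AIK08}.  What we add
there is a way to realize a suitable quotient of a torus by shifts of
binary strings.

There is also work on computing small shift distances exactly.  Andoni,
Goldberger, McGregor and Porat~\cite{AGMP13} gave linear sketches whose
size grows with the number of divisors of $n$, and Golan et al.\ reached
the optimal size $\tilde\Theta(l)$ for distances up to $l$.  The lower
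bound in~\cite{AGMP13} concerns linear sketches.  Ours are not linear,
so it does not apply to them.

\section{Shift Sketching Problem} \label{problem}

Let $G$ be an abelian group of order $n\ge2$.  The main case is
$G=\Z_n$, and products of two cyclic groups cover images.  An
{\em instance} is a binary array $x\in\{0,1\}^{G\times[m]}$ with $m$
channels and $N=nm$ features.  A binary string has $m=1$, and
Section~\ref{Other} uses the channels to handle other data.  For
$t\in G$, define the shift $x^t$ by $x^t(i,h)=x(i+t,h)$.  Let $H$ be the
Hamming distance.  For two instances $x$ and $y$, write
\[ d_t=H(x,y^t), \qquad \sh(x,y)=\min_{t\in G}d_t . \]
Shifting both instances by the same amount preserves their distance, so
$H(x^i,y^j)=d_{j-i}$.

A {\em sketch} is a bit string computed from one instance and from
shared random bits.  Both parties use the same encoder.  The
{\em decoder} sees the two sketches and the random bits.  As in the
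earlier work, the instances are fixed before the random bits are drawn,
and the random bits do not count toward the size.  We assume that $N$
exceeds an absolute constant, since smaller instances can be sent whole.

We use the following result of Alon, Matias and Szegedy~\cite{AMS99} and
call it the {\em aligned sketch}.  For $0<\delta<1$, there is a sketch
of $O(\delta^{-2}\log^2N)$ bits from which the decoder computes a number
between $(1-\delta)H(x,y)$ and $(1+\delta)H(x,y)$ with probability at
least $1-N^{-6}$.

\section{Data Dependent Fourier Sampling} \label{Sampling}

In this section, we assume that the decoder has been given a
{\em reference shift} $r$ for which $d_r$ is not too large, and we
estimate $d_t-d_r$ for the other shifts.  Section~\ref{Generation} will
supply the reference.  Fix numbers $1\le l\le L$.  Here $l$ is the
distance we want to measure and $L$ describes the quality of the
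reference.

Let $g=(\chi,h)$ range over the $N$ pairs consisting of a character of
$G$ and a channel.  For $G=\Z_n$, the characters are the maps
$t\mapsto e^{2\pi\mathrm{i}\omega t/n}$.  Define
\[ \hat x(g)=n^{-1/2}\sum_{i\in G}x(i,h)\overline{\chi(i)} . \]
Shifting $x$ by $t$ multiplies $\hat x(g)$ by $\chi(t)$.  Parseval's
identity therefore gives
\begin{equation} \label{parseval}
  d_t=\sum_gD_g(t), \qquad\text{where }
  D_g(t)=|\hat x(g)-\chi(t)\hat y(g)|^2 .
\end{equation}

The set of {\em approximate periods} of $x$ is
$R_x=\{u\in G: H(x,x^u)\le3L\}$.  Let $B_x$ be a subset of $R_x$ whose
$2^{|B_x|}$ subset sums are distinct and that is maximal with this
property.  Let $S_x$ be the set of all combinations of $B_x$ with
coefficients in $\{-1,0,1\}$.  The weight of a Fourier coefficient is
\[ w_x(g)=|B_x|\,|\hat x(g)|^2\sum_{b\in B_x}|1-\chi(b)|^2 . \]

\begin{lemma} \label{weights}
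  We have $R_x\subseteq S_x$ and $\sum_gw_x(g)\le3L\log_2^2n$.  For
  every $u\in S_x$ and every $g$, we have
  $|\hat x(g)|^2|1-\chi(u)|^2\le w_x(g)$.
\end{lemma}

\begin{proof}
  Let $u\in R_x\setminus B_x$.  By maximality, two different subsets of
  $B_x\cup\{u\}$ have the same sum.  Remove their common elements.  One
  of them must still contain $u$, because $B_x$ has distinct subset
  sums.  Solving for $u$ shows that $u\in S_x$.

  Distinct subset sums also force $|B_x|\le\log_2n$.  For each
  $b\in B_x$, Parseval's identity gives
  $\sum_g|\hat x(g)|^2|1-\chi(b)|^2=H(x,x^b)\le3L$.  The total weight is
  therefore at most $3L|B_x|^2$.

  Finally, $|1-\chi(u+u')|\le|1-\chi(u)|+|1-\chi(u')|$ and
  $|1-\chi(-u)|=|1-\chi(u)|$.  Hence
  $|1-\chi(u)|\le\sum_{b\in B_x}|1-\chi(b)|$ for $u\in S_x$, and the
  last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The decoder can only use a coefficient if both parties kept it, and the
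two weightings may be quite different.  The next lemma shows that the
smaller of the two weights is enough.

\begin{lemma} \label{smaller}
  If $t-r\in S_x\cap S_y$, then for every $g$,
  \[ (D_g(t)-D_g(r))^2\le
     2\min\{w_x(g),w_y(g)\}\,(D_g(t)+D_g(r)). \]
\end{lemma}

\begin{proof}
  Let $u=t-r$, $\alpha=\sqrt{D_g(t)}$ and $\beta=\sqrt{D_g(r)}$.  The
  triangle inequality gives
  $|\alpha-\beta|\le|\hat y(g)|\,|1-\chi(u)|$.  We can also write
  $\alpha=|\chi(-t)\hat x(g)-\hat y(g)|$, and likewise for $\beta$.
  This gives $|\alpha-\beta|\le|\hat x(g)|\,|1-\chi(u)|$.  By
  Lemma~\ref{weights}, $(\alpha-\beta)^2\le\min\{w_x(g),w_y(g)\}$.  Now
  multiply by $(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$.
\end{proof}

\begin{theorem} \label{correction}
  Let $1/N\le\eta\le1$.  There is a sketch of
  $O(\eta^{-2}(L/l)^2\log^4N)$ bits with the following property.  Fix
  $x$, $y$ and a shift $r$ with $d_r\le2L$, and give $r$ only to the
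  decoder.  With probability at least $1-N^{-4}$, for every $t\in G$ the
  decoder either rejects $t$ or returns $d_t-d_r$ with error at most
  $2\eta\max\{l,d_t\}$, and it rejects no $t$ with $d_t\le l$.
\end{theorem}

\begin{proof}
  Set $\tau=\eta^2l^2/(24L)$ and
  $q_x(g)=\min\{1,\ w_x(g)/\tau+1/N\}$.  The encoder picks a power of
  two $p_x(g)$ with $q_x(g)\le p_x(g)\le\min\{1,4q_x(g)\}$.  A
  {\em round} uses independent shared numbers $\xi_g$ that are uniform
  in $[0,1)$.  The encoder stores $g$, $p_x(g)$ and $\hat x(g)$ whenever
  $\xi_g<p_x(g)$.  The sketch consists of $B_x$ and $O(\log N)$
  independent rounds.  For now, assume that the coefficients are stored
  exactly.

  The decoder rejects $t$ if $t-r\notin S_x\cap S_y$.  Suppose that
  $d_t\le l$.  The triangle inequality through $x$ gives
  $H(y^r,y^t)\le d_r+d_t\le3L$.  The triangle inequality through $y$
  gives $H(x^{-t},x^{-r})\le3L$.  Thus $t-r\in R_x\cap R_y$, and by
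  Lemma~\ref{weights} the shift $t$ is not rejected.

  Now let $t$ be any shift that is not rejected.  In a round, both
  parties store $g$ with probability $p(g)=\min\{p_x(g),p_y(g)\}$,
  independently for different $g$.  The decoder computes
  \[ Y=\sum_{g\text{ stored by both}}\frac{D_g(t)-D_g(r)}{p(g)} . \]
  By (\ref{parseval}), $\E Y=d_t-d_r$.  Terms with $p(g)=1$ have no
  variance, and all other terms have
  $p(g)\ge\min\{w_x(g),w_y(g)\}/\tau$.  Lemma~\ref{smaller} gives
  \[ \operatorname{Var}Y\le\sum_{g:\,p(g)<1}
     \frac{(D_g(t)-D_g(r))^2}{p(g)}\le2\tau(d_t+d_r). \]
  Let $\mu=\max\{l,d_t\}$.  Since $d_t+d_r\le\mu+2L\le3L\mu/l$, the
  variance is at most $\eta^2l\mu/4\le\eta^2\mu^2/4$.  By Chebyshev's
  inequality, a round has error at most $\eta\mu$ with probability at
  least $3/4$.  The decoder returns the median over the rounds.  By
  Hoeffding's inequality~\cite{Hoe63}, its error exceeds $\eta\mu$ with
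  probability at most $N^{-6}$.  We take a union bound over the $n$
  shifts.

  It remains to count bits.  By Lemma~\ref{weights}, the expected number
  of entries in a round is at most
  \[ 4\left(3L\log_2^2n/\tau+1\right)=O(\eta^{-2}(L/l)^2\log^2N). \]
  By a Chernoff bound, all rounds together have
  $O(\eta^{-2}(L/l)^2\log^3N)$ entries, except with probability
  $N^{-6}$.  An encoder that exceeds this limit reports failure.
  Round the coefficients and the character values to accuracy $N^{-10}$,
  so that each entry takes $O(\log N)$ bits.  The coefficients have
  modulus at most $\sqrt n$, so each $D_g$ changes by $O(N^{-9})$.  The
  sum $Y$ has at most $N$ terms and $p(g)\ge1/N$, so $Y$ changes by
  $O(N^{-7})$.  This is less than $\eta\mu$.
\end{proof}

The sample does not estimate $d_t$ itself.  Most of the sum
(\ref{parseval}) can sit on a few coefficients that neither party has
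any reason to keep.  Lemma~\ref{smaller} says that such coefficients
contribute nearly the same amount at $t$ and at $r$, so their
contribution only has to be measured once, at the reference.

\section{Reference Shift Generation} \label{Generation}

We now produce a reference shift with $L=O(l\log n)$ together with an
accurate value of $d_r$.  We then combine these with
Theorem~\ref{correction}.

\subsection{Modulus Subspace Election} \label{Election}

Use the shared random bits to draw $k$ features $f_1,\ldots,f_k$
independently and uniformly.  Following~\cite{MIAT19}, there is one
voter for each $i\in G$, and it reads these features shifted by $i$.
Its {\em vote} is the word it sees,
\[ v_x(i)=(x^i(f_1),\ldots,x^i(f_k))\in\{0,1\}^k . \]
All $n$ votes may be different, so we cannot take a majority.  We draw a
ballot instead.  If a word $v$ receives $q$ votes, the party holds the
{\em ballots} $(v,1),\ldots,(v,q)$.  The shared random bits define a
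uniformly random order of all possible ballots.  Each party finds the
first ballot that it holds and {\em elects} a voter who cast that word,
breaking ties by a fixed rule.

\begin{lemma} \label{elect}
  Suppose that $\sh(x,y)\le l\le N$, and let $i$ and $j$ be the voters
  elected for $x$ and $y$.  For any $L>0$,
  \[ \Pr[d_{j-i}\le L]\ \ge\ \tfrac12(1-l/N)^k-n^2e^{-kL/N}. \]
\end{lemma}

\begin{proof}
  Choose $t$ with $d_t\le l$.  Call a voter $a$ {\em uncorrupt} if
  $v_x(a)=v_y(a+t)$.  The instances $x^a$ and $y^{a+t}$ differ in $d_t$
  features, so the number $Z$ of uncorrupt voters has
  $\E Z\ge n(1-l/N)^k$.  If $Z_v$ uncorrupt voters cast the word $v$,
  then both parties hold $(v,1),\ldots,(v,Z_v)$.  The parties therefore
  share at least $Z$ ballots, out of at most $2n$ held by either of
  them.  The first of these ballots is shared with probability at least
  $\E Z/(2n)$.  In that case $v_x(i)=v_y(j)$.

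  For a fixed pair $a,b\in G$ with $H(x^a,y^b)>L$, the probability that
  $v_x(a)=v_y(b)$ is at most $e^{-kL/N}$.  There are at most $n^2$ such
  pairs.  If none of them has equal votes, then $v_x(i)=v_y(j)$ implies
  $d_{j-i}=H(x^i,y^j)\le L$.
\end{proof}

\subsection{Measuring the Elected Shift} \label{Measuring}

Each party knows its own elected voter, so it can shift its instance by
that amount before applying the aligned sketch.

\begin{lemma} \label{reference}
  Let $l\ge1$, $0<\eta\le1$ and $L=4l\ln(8n^2)$.  There is a sketch of
  $O(\eta^{-2}\log^5N)$ bits for which the following holds with
  probability at least $1-N^{-4}$.  The decoder either rejects, or
  returns a shift $r$ with $d_r\le2L$ and an estimate of $d_r$ with
  error at most $\eta l$.  It does not reject if $\sh(x,y)\le l$.
\end{lemma}

\begin{proof}
  Let $k=\lfloor N/(2l)\rfloor$ and $\delta=\eta l/(2L)\le1/3$.  Hold
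  $O(\log N)$ independent elections.  For each one, the encoder stores
  its elected voter $i$ and an aligned sketch of $x^i$ with accuracy
  $\delta$, using fresh random bits.  Since
  $\delta^{-2}=O(\eta^{-2}\log^2N)$, the size is as claimed.  From each
  election, the decoder gets $r=j-i$ and an estimate of $d_r$.  We may
  assume that all of these estimates have relative error at most
  $\delta$.  The decoder returns the first $r$ whose estimate is at most
  $(1+\delta)L$, and it rejects if there is none.  A returned shift has
  $d_r\le(1+\delta)L/(1-\delta)\le2L$, so the error is at most
  $2\delta L=\eta l$.

  Suppose that $\sh(x,y)\le l$.  If $k=0$, then $L>N$ and every election
  gives $d_r\le L$.  Otherwise, $N/(4l)\le k\le N/(2l)$.  Then
  $(1-l/N)^k\ge1-kl/N\ge1/2$ and $n^2e^{-kL/N}\le1/8$.  By
  Lemma~\ref{elect}, each election gives $d_r\le L$ with probability at
  least $1/8$.  The probability that none of them does is at most
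  $N^{-6}$.
\end{proof}

\subsection{Combining the Scales} \label{Scales}

The parties do not know the distance in advance, so they try every power
of two.  This gives our main result.

\begin{theorem} \label{main}
  For every $0<\epsilon<1$, there is a sketch of
  $O(\epsilon^{-2}\log^7N)$ bits with the following property.  For any
  instances $x$ and $y$, with probability at least $1-1/N$, the decoder
  returns numbers $\tilde d_t$ that satisfy
  \[ (1-\epsilon)d_t\le\tilde d_t\le(1+\epsilon)d_t
     \qquad\text{for all }t\in G . \]
  In particular, $\min_t\tilde d_t$ estimates $\sh(x,y)$ with relative
  error at most $\epsilon$.
\end{theorem}

\begin{proof}
  If $\epsilon<N^{-1/2}$, send the whole instance.  Otherwise, let
  $\eta=\epsilon/12\ge1/N$.  For each scale
  $l=1,2,4,\ldots,2^{\lceil\log_2N\rceil}$, let $L=4l\ln(8n^2)$ and
  store the sketches of Lemma~\ref{reference} and
  Theorem~\ref{correction}, using independent random bits.  Each scale
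  takes $O(\epsilon^{-2}\log^6N)$ bits.  The reference is independent of
  the Fourier sample, so Theorem~\ref{correction} applies after we
  condition on it.  By a union bound, the guarantees hold at all scales
  with probability at least $1-1/N$.

  Say that scale $l$ {\em accepts} $t$ if it produces a reference $r$
  and the decoder of Theorem~\ref{correction} does not reject $t$.  In
  that case, adding the estimates of $d_r$ and $d_t-d_r$ gives $d_t$
  with error at most $3\eta\max\{l,d_t\}$.  The decoder uses the
  smallest scale that accepts $t$, and it replaces a value below $1/2$
  by zero.

  Every scale $l\ge d_t$ accepts $t$.  If $d_t=0$, the decoder uses
  $l=1$, the error is at most $1/4$, and the output is zero.  If
  $d_t\ge1$, it uses a scale $l\le2d_t$, and the error is at most
  $6\eta d_t=\epsilon d_t/2$.  This estimate is above $1/2$, so it is
  not replaced.
\end{proof}

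Estimating $d_0$ alone takes $\Omega(\epsilon^{-2})$ bits for
$\epsilon\ge N^{-1/2}$~\cite{Woo04}, so only the logarithmic factors in
Theorem~\ref{main} can be improved.

Two examples show how the parts share the work.  If $x$ is a random
string and $l$ is small, then $x$ has no approximate period other than
zero.  The election finds the right shift and there is nothing to
correct.  If $x$ and $y$ each have about $l$ ones, then every shift is
an approximate period.  Any reference will do and the Fourier sample
does the work.  The proof covers everything between these cases without
having to classify the instance.

\section{Other Feature Types} \label{Other}

The size in Theorem~\ref{main} depends on the number of channels only
through its logarithm.  We can therefore afford any polynomial size
encoding that commutes with shifts.

\begin{corollary}
  Let $a,b\in\{0,\ldots,M\}^G$ with $M=n^{O(1)}$.  Sketches of
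  $O(\epsilon^{-2}\log^7n)$ bits give the Hamming, $\ell_1$ and $\ell_2$
  distances between $a$ and $b^t$ for all $t\in G$, with relative error
  $\epsilon$ and with probability $1-O(1/n)$.
\end{corollary}

\begin{proof}
  We may assume $\epsilon\ge n^{-1/2}$, since otherwise the vectors can
  be sent whole.  For the Hamming distance, use one channel for each
  symbol.  This doubles every distance.  For $\ell_1$, write each entry
  in unary across $M$ channels.

  For $\ell_2$, draw $J=O(\epsilon^{-2}\log n)$ shared standard Gaussian
  vectors $z_1,\ldots,z_J\in\mathbb{R}^G$.  Set
  $A(i,j)=\langle z_j,a^i\rangle$, and define $B$ from $b$ in the same
  way.  For fixed $i$ and $t$, the $J$ differences $A(i,j)-B(i+t,j)$ are
  independent centered Gaussians with standard deviation $\|a-b^t\|_2$.
  By Gaussian concentration and a union bound, with probability
  $1-O(1/n)$,
  \[ \sum_j|A(i,j)-B(i+t,j)|=(1\pm\epsilon)J\sqrt{2/\pi}\,\|a-b^t\|_2
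     \qquad\text{for all }i,t, \]
  and all entries have absolute value at most $Mn^2$.  Round the entries
  to multiples of $\epsilon$.  A zero distance stays zero.  A nonzero
  distance is at least one, so its relative error grows by
  $O(\epsilon)$.  Add a fixed offset to the entries, write them in unary
  with step $\epsilon$, and apply Theorem~\ref{main} with $n^{O(1)}$
  channels.  Dividing $\epsilon$ by a constant completes the proof.
\end{proof}

\section{Difficult Instances} \label{Difficult}

We return to binary strings with $G=\Z_n$.  For $c>20$, let $P_c$ be the
problem of deciding whether $\sh(x,y)<n/c$ or $\sh(x,y)>n/10$, given
that one of these holds.  Uniformly random strings do not make this
problem hard, because the magnitudes of their Fourier coefficients are
unchanged by a shift and reveal whether the strings are related.  We
will store the information only in phases.

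Let $n$ be large, let $K=\lceil13\ln n\rceil$, and let $p$ be a prime
with $\sqrt n/2\le p\le\sqrt n$.  For $a\in\Z^K$, define
$\psi(a)=\sum_j\sqrt{|a_j|}$.

\begin{lemma} \label{relations}
  There is an $\omega\in\{0,\ldots,p-1\}^K$ such that every nonzero
  $a\in\Z^K$ with $\langle a,\omega\rangle\equiv0\pmod p$ has
  $\psi(a)>(\ln n)/20$.
\end{lemma}

\begin{proof}
  We have
  $\sum_{v\ge1}e^{-6\sqrt v}\le e^{-6}+\int_1^\infty e^{-6\sqrt v}\,dv<0.0035$.
  The number of $a$ with $\psi(a)\le(\ln n)/20$ is therefore at most
  \[ n^{0.3}\sum_{a\in\Z^K}e^{-6\psi(a)}\le n^{0.3}(1.007)^K
     =O(n^{0.4}), \]
  which is less than $p$.  The entries of such an $a$ are smaller than
  $p$ in absolute value.  If $a\ne0$, a uniformly random $\omega$ thus
  satisfies $\langle a,\omega\rangle\equiv0$ with probability $1/p$.
  The lemma follows from a union bound.
\end{proof}

Fix this $\omega$.  Split $\{0,\ldots,n-1\}$ into intervals
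$I_1,\ldots,I_K$ of length at most $2n/K$.  Let $\T=\mathbb{R}/\Z$, and
let $\phi:\T\to\{-1,1\}$ equal $1$ exactly on $[0,1/2)$.  Writing bits
as signs, we associate with each $\theta\in\T^K$ the string
\[ x_\theta(i)=\phi(\theta_j+i\omega_j/p)\qquad\text{for }i\in I_j . \]
Each interval carries a square wave with its own frequency and phase.
Apart from the ends of the intervals, a short shift by $t$ adds
$t\omega/p$ to $\theta$.

\begin{theorem} \label{lower}
  For all large $n$ and all $c>20$, any two party protocol that solves
  $P_c$ with probability at least $2/3$ communicates at least
  $(\log_2n)/(400c)-5$ bits.  The protocol may use shared random bits
  and any number of rounds.
\end{theorem}

\begin{proof}
  We may assume $c\le\ln n$, since the bound is negative otherwise.  Let
  $\gamma=1/(40c)$.  The parties receive $x_\theta$ and $x_{\theta'}$,
  where $\theta$ is uniform in $\T^K$.  In the {\em far} distribution,
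  $\theta'$ is uniform and independent of $\theta$.  In the {\em close}
  distribution,
  \[ \theta'=\theta+t\omega/p+\zeta . \]
  Here $t$ is uniform in $\{0,\ldots,p-1\}$, and the $\zeta_j$ are
  independent symmetric stable variables of index $1/2$~\cite{Fel71},
  scaled so that $\E e^{2\pi\mathrm{i}v\zeta_j}=e^{-\gamma\sqrt{|v|}}$
  for real $v$.

  We first check the promise for the far distribution.  Fix $\theta'$
  and a shift $u$.  The number of mismatches between $x_\theta$ and
  $x_{\theta'}^u$ inside $I_j$ depends only on $\theta_j$ and has mean
  $|I_j|/2$.  Since $\sum_j|I_j|^2\le2n^2/K$, Hoeffding's inequality
  shows that the total is at most $n/10$ with probability at most
  $e^{-0.16K}\le n^{-2}$.  A union bound over $u$ shows that the shift
  distance exceeds $n/10$ with probability at least $1-1/n\ge19/20$.

  For the close distribution, compare $x_\theta^t$ with $x_{\theta'}$.
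  For all but at most $Kp$ positions $i$, the integers $i$ and $i+t$ lie
  in the same interval $I_j$.  At such a position, the two strings have
  values $\phi(\alpha)$ and $\phi(\alpha+\zeta_j)$, where $\alpha$ is
  uniform and independent of $\zeta_j$.  The Fourier coefficient of
  $\phi$ at $v\in\Z$ has squared modulus $4/(\pi v)^2$ for odd $v$ and
  vanishes for even $v$.  The probability of a mismatch is therefore
  \[ \frac12\sum_{v\text{ odd}}\frac{4}{\pi^2v^2}
     \left(1-e^{-\gamma\sqrt{|v|}}\right)
     \le\frac{4\gamma}{\pi^2}\sum_{v=1,3,5,\ldots}v^{-3/2}
     \le\frac{8\gamma}{\pi^2}\le\gamma . \]
  The expected shift distance is at most $\gamma n+Kp\le n/(20c)$.  By
  Markov's inequality, the shift distance is below $n/c$ with
  probability at least $19/20$.

  It follows that the probabilities with which the protocol answers
  ``close'' under the two distributions differ by at least
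  $1/3-1/10>1/5$.  Fix the random bits so that this remains true.  If
  the protocol uses $s$ bits, then the pairs $(\theta,\theta')$ with
  this answer form a disjoint union of at most $2^s$ measurable
  rectangles $A\times B$.

  For $a\in\Z^K$, under the close distribution,
  \[ \lambda_a=\E e^{2\pi\mathrm{i}\langle a,\theta'-\theta\rangle}=
     \begin{cases}
       e^{-\gamma\psi(a)}&\text{if }\langle a,\omega\rangle\equiv0\pmod p,\\
       0&\text{otherwise.}
     \end{cases} \]
  By Lemma~\ref{relations}, $0\le\lambda_a\le n^{-\gamma/20}$ for
  $a\ne0$.  Since $\theta'-\theta$ is independent of $\theta$, the close
  probability of $A\times B$ is
  $\sum_a\lambda_a\overline{\hat1_A(a)}\,\hat1_B(a)$.  Write $|A|$ for
  the measure of $A$.  The term $a=0$ equals $|A||B|$, which is the far
  probability.  By Cauchy--Schwarz and Parseval, the other terms
  contribute at most $n^{-\gamma/20}\sqrt{|A||B|}$ in absolute value.
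  The products $|A||B|$ sum to at most one over the rectangles, so their
  square roots sum to at most $2^{s/2}$.  We conclude that
  $2^{s/2}n^{-\gamma/20}\ge1/5$, which gives the bound.
\end{proof}

The election of Section~\ref{Election} gives a matching upper bound for
sketches of constant size.

\begin{corollary} \label{threshold}
  Let $c=c(n)>20$.  The problem $P_c$ can be solved with probability
  $0.9$ from sketches of $O(1)$ bits if and only if $c=\Omega(\log n)$.
  For constant $c$, the sketches need $\Omega(\log n)$ bits.
\end{corollary}

\begin{proof}
  Exchanging two sketches is a protocol, so the lower bounds follow from
  Theorem~\ref{lower}.  Now suppose that $c\ge\delta\ln n$ for a constant
  $\delta>0$.  Apply Lemma~\ref{elect} with $N=n$, $l=n/c$, $L=n/20$ and
  $k=\lceil60\ln n\rceil$.  If $\sh(x,y)<n/c$, then the elected voters
  satisfy $H(x^i,y^j)\le n/20$ with probability at least
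  $\frac12e^{-2k/c}-1/n$.  For large $n$, this is at least a positive
  constant.  A constant number of elections therefore contains such a
  pair with probability at least $0.95$.  If $\sh(x,y)>n/10$, then every
  elected pair has distance above $n/10$.

  For each election, the encoder stores only the bits of $x^i$ at a
  constant number of shared random positions.  By Hoeffding's
  inequality, we can choose this number so that, with probability at
  least $0.95$, all observed mismatch rates are within $1/40$ of the true
  ones.  The decoder answers ``close'' if some observed rate is at most
  $3/40$.
\end{proof}

\section{Future Work}

For constant $\epsilon$, our bounds on the sketch size lie between
$\log n$ and $\log^7n$, and we have not determined the right power.  Our
encoder also reads the whole instance, whereas the linear sketches
of~\cite{CM11} can be maintained under updates.  A related square root
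appears in the space needed to approximate the Hamming distances between
a pattern and a streaming text~\cite{CGKKP20}.  Theorem~\ref{main} does
not settle that problem, since one would have to find reference shifts
in one pass and account for the two ends of the pattern.  Finally, the
election works for any finite group, but Lemma~\ref{smaller} relies on
each shift acting on a Fourier coefficient as a scalar.  We do not know
which nonabelian groups admit small sketches.

\section{Conclusion}

An unknown cyclic shift raises the cost of sketching the Hamming
distance by at most a polylogarithmic factor.  A modulus subspace
ensemble tolerates both the shift and the mismatches well enough to
elect a rough alignment, and a data dependent sample of Fourier
coefficients turns that alignment into accurate estimates for every
shift.  Some increase is unavoidable, since every constant factor
approximation of the shift distance needs $\Omega(\log n)$ bits.

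\begin{thebibliography}{99}

\bibitem{AMS99} N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
{\em J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem{AGMP13} A.~Andoni, A.~Goldberger, A.~McGregor, and E.~Porat.
Homomorphic fingerprints under misalignments: sketching edit and shift
distances.  In {\em STOC}, 2013.

\bibitem{AIK08} A.~Andoni, P.~Indyk, and R.~Krauthgamer.
Earth mover distance over high-dimensional spaces.  In {\em SODA}, 2008.

\bibitem{AK10} A.~Andoni and R.~Krauthgamer.
The computational hardness of estimating edit distance.
{\em SIAM J. Comput.}, 39(6), 2010.

\bibitem{BKLM25} A.~Basu, P.~K. Kothari, Y.~P. Liu, and R.~Meka.
Sparsifying Cayley graphs on every group.  arXiv preprint, 2025.

\bibitem{Bro97} A.~Z. Broder.
On the resemblance and containment of documents.
In {\em Compression and Complexity of Sequences}, 1997.

\bibitem{CGKKP20} T.~M. Chan, S.~Golan, T.~Kociumaka, T.~Kopelowitz, and
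E.~Porat.  Approximating text-to-pattern Hamming distances.
In {\em STOC}, 2020.

\bibitem{CM11} M.~S. Crouch and A.~McGregor.
Periodicity and cyclic shifts via linear sketches.
In {\em APPROX/RANDOM}, 2011.

\bibitem{DFMSZ24} M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and
H.~Zhang.  Sampling methods for inner product sketching.
{\em Proc. VLDB Endow.}, 17, 2024.

\bibitem{Fel71} W.~Feller.
{\em An Introduction to Probability Theory and Its Applications},
volume~II.  Wiley, second edition, 1971.

\bibitem{GKKPU20} S.~Golan, T.~Kociumaka, T.~Kopelowitz, E.~Porat, and
P.~Uzna\'nski.  Improved circular $k$-mismatch sketches.
In {\em APPROX/RANDOM}, 2020.

\bibitem{Hoe63} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58(301), 1963.

\bibitem{IMNO11} P.~Indyk, A.~McGregor, I.~Newman, and K.~Onak, editors.
Open problems in data streams, property testing, and related topics,
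2011.

\bibitem{KN06} S.~Khot and A.~Naor.
Nonembeddability theorems via Fourier analysis.
{\em Math. Ann.}, 334(4), 2006.

\bibitem{MIAT19} C.~Mesterharm, R.~Izmailov, S.~Alexander, and S.~Tsang.
Subspace methods that are resistant to a limited number of features
corrupted by an adversary.  arXiv:1902.07280, 2019.

\bibitem{TV06} T.~Tao and V.~Vu.
{\em Additive Combinatorics}.  Cambridge University Press, 2006.

\bibitem{Woo04} D.~P. Woodruff.
Optimal space lower bounds for all frequency moments.
In {\em SODA}, 2004.

\end{thebibliography}

\end{document}
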